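# A multishift QR algorithm with early deflation for general matrices and its global convergence in $O(m/l)$ sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multishift QR algorithm of Bai and Demmel applies $l$ shifts per sweep, in the expectation that an $m\times m$ matrix will need about $m/l$ sweeps. The known global convergence theorems restrict the matrix, for instance by symmetry or a bound on the eigenvector condition number, and guarantee one deflation at a time. We give a Wilkinson-like shift strategy, combined with a form of aggressive early deflation, that inspects only a trailing window of order $O((l+\log(m/\epsilon))\log(m/\epsilon))$. We work in exact complex arithmetic and assume that eigenvalue problems of this order are solved exactly. For every Hessenberg matrix, the algorithm then computes a Schur form with relative backward error $\epsilon$ in at most $4m/l$ sweeps. For $\epsilon\le m^{-2}$ and deflation windows of order at most $m/4$, this is optimal up to a constant factor.

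*MSC:* 65F15

*Keywords:* Eigenvalue, Hessenberg matrix, Multishift QR algorithm, Aggressive early deflation

## 1. Introduction

The Schur form of a dense matrix is usually computed by reduction to Hessenberg form followed by the QR algorithm. Current implementations rest on two ideas. Bai and Demmel [3] proposed applying many shifts in one sweep, which allows blocking and parallelism (see also [8]). Braman, Byers and Mathias [9] added aggressive early deflation, which searches a trailing submatrix, called the window, for converged eigenvalues and reuses the unconverged ones as shifts. In practice a few shifts per eigenvalue suffice, even when they are chosen many at a time. The purpose of this paper is to prove such a statement for all matrices, with a suitable strategy.

We first fix the notation and review what is known. Let $H$ be an upper Hessenberg matrix. A QR step with shift $s$ is

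$$H-sI=QR,\qquad H\leftarrow RQ+sI=Q^*HQ, \tag{1}$$

where $R$ is upper triangular and $Q$ is unitary and upper Hessenberg. Plane rotations give such a factorization even if $H-sI$ is singular. A *sweep* with shifts $s_1,\dots,s_l$ consists of $l$ steps whose shifts are all fixed beforehand. It is the similarity transformation by the unitary factor of $(H-s_1I)\cdots(H-s_lI)$. Throughout, the initial matrix $H_0$ has order $m$ and is scaled so that $\|H_0\|\le1$.

For a single shift, the basic result is as follows.

**Theorem 1** (Wilkinson [20]; for the rate, Dekker–Traub [11] and Hoffmann–Parlett [13])**.** *For a real symmetric tridiagonal matrix, $O(\log(1/\epsilon))$ steps with the Wilkinson shift produce a subdiagonal entry of modulus at most $\epsilon$.* □

Jiang [14] proved global convergence in the symmetric case when the shifts are the eigenvalues of the trailing $l\times l$ submatrix. The idea of selecting the shifts from a larger submatrix is mentioned in [18]. It was made concrete by Aishima, Matsuo, Murota and Sugihara, whose paper is our starting point.

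**Theorem 2** (Aishima et al. [1])**.** *Let the matrix be real, symmetric, tridiagonal and irreducible, and let $l\le m-2$. Take as shifts the eigenvalues of the trailing submatrix of order $l+1$, omitting one that is farthest from the last diagonal entry. Then the product of the last $l+1$ subdiagonal entries tends to zero.* □

They left the nonsymmetric case open. The strongest result on it that we know is the following.

**Theorem 3** (Banks, Garza-Vargas and Srivastava [4, Theorem 1.6])**.** *For each $B\ge1$ and $l=2,4,8,\dots$ there is a strategy with $l$ shifts that produces a subdiagonal entry of modulus at most $\epsilon$ within $4\log_2(1/\epsilon)$ iterations, for every diagonalizable Hessenberg matrix with eigenvector condition number at most $B$.* □

Each iteration in Theorem 3 includes trial sweeps, and general matrices are reached by perturbing the input at random. Finite precision is treated in [5]. Table 1 compares these results with ours.

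**Table 1.** Global convergence theorems.

| | Matrices | Shifts | Deflation test | Guarantee |
|---|---|---|---|---|
| Theorem 1 | symmetric | $1$ | subdiagonal | one deflation in $O(\log(1/\epsilon))$ steps |
| Theorem 2 | symmetric | $l$ | subdiagonal | one deflation eventually |
| Theorem 3 | bounded condition number | $l$ | subdiagonal | one deflation in $O(\log(1/\epsilon))$ iterations |
| Theorem 9 | all | $l$ | early deflation | Schur form in $4m/l$ sweeps |

The earlier theorems leave three questions. Can the restriction on the matrix be removed? Do $l$ shifts reduce the number of sweeps by a factor of $l$? Can the number of shifts per eigenvalue be bounded independently of the accuracy?

Our main result, Theorem 9, answers all three affirmatively for an algorithm with early deflation. In exact arithmetic, with eigenvalue problems of order $O((l+\log(m/\epsilon))\log(m/\epsilon))$ solved exactly, it applies at most $4m$ shifts in total. There are no trial sweeps and no initial perturbation, and the matrix may be defective. Theorem 12 gives a lower bound of the same order for small $\epsilon$ and windows that are not too large.

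The proof uses no monotone product of subdiagonal entries. Instead we count Ritz values. We show that when Ritz values in a square are used as shifts, each of them either creates another Ritz value near that square or can be charged to a deflation, apart from logarithmically many exceptions. The Ritz values that survive deflation cannot concentrate without limit, so deflations must occur at a steady rate.

The result is theoretical. The constants in the window size are very large, the work inside the windows is not counted as sweeps, and the strategy is not the one in LAPACK. Our claim concerns the QR iteration. Eigenvalues can be computed in essentially $O(m^3)$ exact operations by algebraic methods [16], and Colbrook [10] has obtained a floating-point Schur algorithm with $O(m^3\log^2(m/\epsilon))$ operations by randomized spectral bisection.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The symbol $Z_k$ denotes the space of *row* vectors supported on the last $k$ coordinates. A Hessenberg matrix $Q$ satisfies $Z_kQ\subset Z_{k+1}$, and an upper triangular matrix $R$ satisfies $Z_kR\subset Z_k$. Squares in $\mathbb C$ are closed and have sides parallel to the axes.

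## 2. A Wilkinson-like multishift with early deflation

Given $0<\epsilon\le1$ and $l\ge1$, put

$$\tau=\frac{\epsilon}{16m^2},\qquad \lambda=\lceil\log_2(1/\tau)\rceil,\qquad \delta=2^{1/200}-1,\qquad t=3600\lambda. \tag{2}$$

Let $q$ be the least multiple of $l$ with $q\ge64t$, and let

$$w=200\lambda q=O((l+\lambda)\lambda). \tag{3}$$

Shifts are chosen $q$ at a time, and no window has order greater than $w$. We have $1/300<\delta<1/100$. For a square $\Omega$, let $\Omega^+$ be its dilation by the factor $1+\delta$ about its centre.

The *active matrix* $H$ is the leading diagonal block that has not yet been deflated, and $n$ is its order. It is always Hessenberg and satisfies $\|H\|\le1$. Unitary transformations of $H$ are understood to be applied to the whole matrix.

**Tilted Ritz values.** For $k<n$, write the last $k$ rows of $H$ as $(0\;\;b\;\;W)$. Here $W$ is the $k\times k$ window and $b=b_1e_1$. A *tilt* is a row vector $g$ of length $k$ with $\|g\|\le1$. We set

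$$W_g=W-bg.$$

This Hessenberg matrix differs from $W$ only in its first row, and $\|W_g\|\le2$. It is an auxiliary matrix: the tilt is never added to $H$. In Krylov terms, passing from $W$ to $W_g$ is a translation in the sense of Stewart [17].

Let $p\le k$ be the largest number such that $b_1,W_{21},\dots,W_{p,p-1}$ are all nonzero, with $p=0$ if $b=0$. The span of $e_1,\dots,e_p$ is invariant under $W_g$. We call the eigenvalues $z_1,\dots,z_p$ of $W_g$ on this span the *nodes*. If they are distinct, there is a unique decomposition within this span

$$b=v_1+\dots+v_p,\qquad W_gv_j=z_jv_j. \tag{4}$$

Given a point $c$ and a finite set $S\subset\mathbb C$, the tilt is *admissible for $(c,S)$* if the nodes are distinct, avoid $S\cup\{c\}$, and satisfy

$$\sum_{j=1}^p\|v_j\|^2\Bigl(1+\frac1{|z_j-c|}\Bigr)\le\frac1\tau. \tag{5}$$

This can be checked within the window. The next lemma shows that an admissible tilt is found after at most two random trials on average, whatever the window is. Its averaging argument is related to those used for Gaussian perturbations in [2,6].

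**Lemma 4.** *If the entries of $g$ are independent and uniform on the disc $|\zeta|\le k^{-1/2}$, then $g$ is admissible for $(c,S)$ with probability at least $1/2$.*

**Proof.** We may assume $p\ge1$ and restrict all matrices and vectors to the first $p$ coordinates. Put $a(z)=\operatorname{adj}(zI-W)b$. Then

$$\chi_g(z):=\det(zI-W_g)=\chi_0(z)+\sum_{i=1}^pg_ia_i(z).$$

The polynomial $a_i$ has degree exactly $p-i$. Thus $(g_1,\dots,g_p)\mapsto\chi_g$ is an affine bijection onto the monic polynomials of degree $p$. Almost surely, therefore, the nodes are distinct and avoid $S\cup\{c\}$.

We have $(zI-W_g)^{-1}b=a(z)/\chi_g(z)$. Comparing residues with (4) gives $v_j=a(z_j)/\chi_g'(z_j)$. Differentiating $\chi_g(z_j)=0$ then gives

$$\partial z_j/\partial g_i=-(v_j)_i.$$

Fix all entries of $g$ except $g_i$. Locally $z_j$ is a holomorphic function of $g_i$, with real Jacobian $|(v_j)_i|^2$. A point $z$ with $a_i(z)\ne0$ is a node for at most one value of $g_i$. The density of $g_i$ is $k/\pi$, so a change of variables yields

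$$\mathbb E\sum_j|(v_j)_i|^2\Bigl(1+\frac1{|z_j-c|}\Bigr)\le\frac k\pi\int_{|z|\le2}\Bigl(1+\frac1{|z-c|}\Bigr)dA(z)\le8k.$$

Summing over $i$, the left side of (5) has expectation at most $8k^2\le1/(2\tau)$. Markov's inequality completes the proof. □

**The deflation step.** Given an admissible tilt, choose $J\subset\{1,\dots,p\}$ such that

$$\operatorname{dist}\bigl(v_j,\operatorname{span}\{v_i:i\in J\setminus\{j\}\}\bigr)\ \begin{cases}\ge\tau,&j\in J,\\ \le2\tau,&j\notin J.\end{cases} \tag{6}$$

Such a set is found by a volume argument familiar from rank-revealing factorizations [12]. Start with $J=\emptyset$, and repeatedly insert or remove an index that violates (6). Each move multiplies $\operatorname{vol}(v_j:j\in J)/(\sqrt2\tau)^{|J|}$ by more than $\sqrt2$. This quantity starts at $1$ and is at most $\tau^{-3k/2}$ by (5), so there are at most $3k\lambda$ moves.

Let $d=k-|J|$. Take a unitary matrix $(U_1\;U_2)$ such that the columns of $U_1$ span $\{v_j:j\in J\}$. By Householder reduction we may arrange that $U_1^*b$ is a multiple of $e_1$ and $U_1^*WU_1$ is Hessenberg. Apply this unitary similarity to the last $k$ coordinates of $H$.

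Since $U_2^*W_gU_1=0$, the part of the last $d$ rows to the left of the trailing $d\times d$ block is, apart from zeros,

$$(U_2^*b\;\;\;U_2^*WU_1)=U_2^*b\,(1\;\;\;gU_1). \tag{7}$$

By (4) and (6), $\|U_2^*b\|\le2\tau d$. Hence (7) has norm at most $3\tau d$. We set it to zero, triangularize the trailing $d\times d$ block, and reduce $n$ by $d$. The nodes $z_j$ with $j\in J$ are said to be *retained*.

This step is a variant of the early deflation of [9]. Its interpretation in terms of Krylov subspaces is due to Kressner [15].

**The choice of shifts.** While $n>w$, the algorithm performs the following *cycle*. When $n\le w$, it triangularizes the remaining block and stops.

A cycle keeps a set $\Theta$ of retained nodes, initially empty, and a stack of nested squares. Initially the stack contains only the square $\Omega_0$ with centre $0$ and side $4$, which has depth $0$. The cycle consists of $200\lambda$ *rounds*, each as follows.

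1. While the top square has positive depth and contains fewer than $q$ points of $\Theta$, remove it.
2. While the top square has depth less than $5\lambda$ and contains at least $4q$ points of $\Theta$, push one of its four quarters that contains at least $q$ of them.
3. Let $S$ consist of any $q$ points of $\Theta$ in the top square. If there are fewer than $q$, which is possible only at depth $0$, choose $q$ shifts arbitrarily. Apply these shifts in $q/l$ sweeps.
4. Perform the deflation step on the window of order $|\Theta|+q$. Use a tilt admissible for $(c,S)$, where $c$ is the centre of the top square. Replace $\Theta$ by the set of retained nodes.
5. Replace every square $\Omega$ on the stack by $\Omega^+$.

Step 5 preserves nesting, because a smaller square receives a smaller margin. Suppose that a cycle starts with order $n_0>w$ and that its first $i-1$ rounds deflate $D$ eigenvalues. The window in round $i$ then has order $iq-D$. This is at most $w$ and less than the active order $n_0-D$, so step 4 is well defined.

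**Remark 5.** As in [1], the shifts are selected from a larger set of Ritz values. For nonsymmetric matrices, some modification such as the tilt is unavoidable. For the cyclic permutation matrix, every window has only the eigenvalue $0$, zero shifts leave the moduli of all entries unchanged, and ordinary early deflation finds nothing.

## 3. Convergence theorem

We prepare three lemmas. The first connects the nodes before and after a round. For a matrix $C$ and an index set $J$, let $C_J$ be the submatrix formed by the columns in $J$.

**Lemma 6.** *Consider a round that starts with $\Theta=\{\theta_1,\dots,\theta_k\}$, $k\ge1$. Let $W_g$, $z_1,\dots,z_p$, $J$ and $d$ refer to its deflation step. There are a $k\times p$ matrix $C$ and numbers $\gamma_i,f_j$ with the following properties.*

(a) *$(z_j-\theta_i)C_{ij}=\gamma_if_j$ for all $i,j$.*

(b) *If a shift $s$ of this round is not an eigenvalue of $W_g$, then $\sum_jC_{ij}/(z_j-s)=0$ for all $i$.*

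(c) *$\|C\|_F\le\tau^{-2}$, and $\|xC_J\|\ge4\tau^2\|x\|$ for all row vectors $x$ in a subspace of codimension at most $d$.*

**Proof.** We first record what any deflation step provides. Put $V=(v_1\cdots v_p)$ and $\hat V=U_1^*V_J$. The norm of a row of $\hat V^{-1}$ is the reciprocal of the corresponding distance in (6). Hence (5) and (6) give

$$\|\hat V\|\le\|V\|\le\tau^{-1/2},\qquad\|\hat V^{-1}\|_F\le\sqrt m/\tau. \tag{8}$$

In particular,

$$\|yV_J\|\ge(\tau/\sqrt m)\|y\|\quad\text{whenever }yU_2=0. \tag{9}$$

After the step, the last $|J|$ rows of the active matrix are $(0\;\;\hat b\;\;\hat W)$, where $\hat b=U_1^*b$ and $\hat W=U_1^*WU_1$. With $\hat g=gU_1$, the matrix $\hat V$ diagonalizes $\hat W-\hat b\hat g$, and the eigenvalues are the retained nodes.

Apply this to the deflation step of the *preceding* round, and let $H$ be the active matrix that it left. Put $Y=(0\;\;\hat V^{-1})$, $\gamma=\hat V^{-1}\hat b$, $u=(0\;\;1\;\;\hat g)$ and $\Lambda=\operatorname{diag}(\theta_i)$. The rows of $Y$ lie in $Z_k$, and

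$$YH=\Lambda Y+\gamma u,\qquad\|Y\|_F\le\sqrt m/\tau,\qquad\|xY\|\ge\tau^{1/2}\|x\|\ \text{ for all }x. \tag{10}$$

From now on $b,W,g,V,U_2$ refer to the present round, whose window has order $k'=k+q$. Let $Q_i,R_i$ be the factors of its $i$th QR step. Put $Q=Q_1\cdots Q_q$ and $H'=Q^*HQ$. The rows of $YQ$ lie in $Z_{k'}$. Let $\bar Y$ consist of the last $k'$ columns of $YQ$, and define

$$C=\bar YV.$$

(a) Write the last $k'+1$ entries of $uQ$ as $(u_0\;\;u_1)$, with $u_0$ a scalar. By (10), $\bar Yb=\gamma u_0$ and $\bar YW=\Lambda\bar Y+\gamma u_1$. Therefore

$$\bar YW_g=\Lambda\bar Y+\gamma(u_1-u_0g).$$

Multiplying by $v_j$ gives (a) with $f_j=(u_1-u_0g)v_j$.

(b) Identify $Z_{k'}$ with the row vectors of length $k'$. The map $x\mapsto x(H'-sI)$ is injective on $Z_{k'}$, since $xb=0$ and $x(W-sI)=0$ imply $x(W_g-sI)=0$.

Let $s$ be the shift of step $i$, and put $Q'=Q_{i+1}\cdots Q_q$. By (1),

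$$Z_{k+i}Q'(H'-sI)=Z_{k+i}R_iQ_iQ'.$$

Since $Z_{k+i}Q'\subset Z_{k'}$, injectivity shows that this space has dimension $k+i$. Thus $Z_{k+i}R_i=Z_{k+i}$. As $Z_kQ_1\cdots Q_{i-1}\subset Z_{k+i}$, it follows that

$$Z_kQ\subset Z_{k+i}Q_iQ'\subset Z_{k'}(H'-sI).$$

Consequently each row of $YQ$ equals $x(H'-sI)$ for some $x\in Z_{k'}$. That row itself lies in $Z_{k'}$, so $xb=0$. The corresponding row of $\bar Y$ is therefore $y=x(W-sI)=x(W_g-sI)$. By (4),

$$\sum_j\frac{yv_j}{z_j-s}=y(W_g-sI)^{-1}b=xb=0.$$

(c) Note that $\sqrt{m\tau}\le1/4$. By (8) and (10), $\|C\|_F\le\sqrt m\,\tau^{-3/2}\le\tau^{-2}$. The condition $x\bar YU_2=0$ defines a subspace of codimension at most $d$. On it, (9) and (10) give $\|xC_J\|\ge\tau^{3/2}m^{-1/2}\|x\|\ge4\tau^2\|x\|$. □

Property (a) says that $C$ is a Cauchy-like matrix. Such matrices are nearly of low rank when the two sets of points are separated; see Beckermann and Townsend [7]. We need the following elementary case.

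**Lemma 7.** *Suppose $(z_j-\theta_i)A_{ij}=\gamma_if_j$, where all $\theta_i$ lie in a square $\Omega$ and all $z_j$ lie outside $\Omega^+$. Then $A=L+E$ with $\operatorname{rank}L\le4t$ and $\|E\|_F\le\tau^9\|A\|_F$.*

**Proof.** By translation and scaling, assume that $\Omega$ has centre $0$ and side $2$. Divide the columns into four groups, according to a side of $\Omega^+$ beyond which $z_j$ lies. By symmetry it suffices to obtain rank $t$ for the group with $\operatorname{Re}z_j>1+\delta$. Put $\alpha=2(1+\delta)$ and

$$\zeta_{ij}=\frac{\theta_i}{\theta_i-\alpha}\cdot\frac{z_j-\alpha}{z_j}.$$

The second factor has modulus at most $1$. Also $|\theta_i-\alpha|^2\ge|\theta_i|^2+4\delta$ and $|\theta_i|^2\le2$. Hence $|\zeta_{ij}|^2\le(1+2\delta)^{-1}$, and

$$|\zeta_{ij}|^t\le2^{-t/400}=2^{-9\lambda}\le\tau^9.$$

Take $E_{ij}=A_{ij}\zeta_{ij}^t$. The remainder is

$$A_{ij}(1-\zeta_{ij}^t)=-\frac{\alpha\gamma_if_j}{(\theta_i-\alpha)z_j}\sum_{r=0}^{t-1}\zeta_{ij}^r,$$

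which is a sum of $t$ matrices of rank at most one. □

The next lemma is the main step. By (a) and (c) of Lemma 6, the old nodes in a square account for nearly as many new nodes close to that square. By (b), the shifts account for a further, independent family.

**Lemma 8.** *Suppose that at the start of a round a square $\Omega$ contains $a$ points of $\Theta$, and that the shifts are $q$ of these points. If the round deflates $d$ eigenvalues, then $\Omega^+$ contains at least*

$$a+q-3d-8t$$

*of the newly retained nodes.*

**Proof.** Keep only the $a$ rows of $C$ with $\theta_i\in\Omega$. Properties (a)–(c) of Lemma 6 remain valid. The identities in (a) and (b) are also preserved when the plane is translated and scaled, after rescaling the $f_j$. We may thus assume that $\Omega$ has centre $0$ and side $2$.

Split $\{1,\dots,p\}$ into three sets:

- $N$, the indices of retained nodes in $\Omega^+$;
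- $F$, the indices of retained nodes outside $\Omega^+$;
- $X$, the indices of nodes that are not retained.

Let $e$ be the order of the window minus $p$, so that $|X|=d-e$. Let $S'$ be the set of shifts that are not eigenvalues of $W_g$. The shifts are distinct and no node is a shift, so $|S'|\ge q-e$.

Define $M_{js}=1/(z_j-s)$ for $s\in S'$, and let $M_N,M_F,M_X$ be the corresponding blocks of rows of $M$. Lemma 6(b) reads

$$C_NM_N+C_FM_F+C_XM_X=0. \tag{11}$$

By Lemma 7, $C_F=L+E$ with $\operatorname{rank}L\le4t$ and $\|E\|\le\tau^7$. Let $\mathcal X$ consist of the vectors $x$ in the subspace of Lemma 6(c) that satisfy $xL=0$. It has codimension at most $d+4t$, and

$$\|xC_N\|\ge(4\tau^2-\tau^7)\|x\|\ge3\tau^2\|x\|\qquad(x\in\mathcal X). \tag{12}$$

We now construct two spaces of row vectors of length $|N|$. The matrix $M_N$ is small on the first and large on the second.

First, let $\mathcal A=\{xC_N:x\in\mathcal X,\ xC_X=0\}$. By (12),

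$$\dim\mathcal A\ge a-(d+4t)-(d-e).$$

For $y=xC_N\in\mathcal A$, equation (11) gives $yM_N=-xEM_F$. The entries of $M_F$ have modulus at most $1/\delta$, so $\|M_F\|\le300m$. Using (12), and $100m\tau<1$, which holds since $m>w$, we obtain

$$\|yM_N\|\le100m\tau^5\|y\|<\tau^4\|y\|\qquad(0\ne y\in\mathcal A). \tag{13}$$

Second, put $r=q-e-d-4t$ and suppose $r\ge1$. The vectors in $\mathcal X$ supported on the indices $i$ with $\theta_i\in S'$ form a space of dimension at least $r$. Let $C'$ be the submatrix of $C_N$ with these rows. By (12), its $r$th singular value is at least $3\tau^2$. By Lemma 6(a),

$$C'=\operatorname{diag}(\gamma_i)_{\theta_i\in S'}\;M_N^{\mathrm T}\;\operatorname{diag}(f_j)_{j\in N}.$$

The product of the norms of the two diagonal factors is

$$\max_{i,j}|\gamma_if_j|=\max_{i,j}|z_j-\theta_i|\,|C_{ij}|\le\sqrt2(2+\delta)\tau^{-2}\le3\tau^{-2},$$

where the maxima are over $\theta_i\in S'$ and $j\in N$. So the $r$th singular value of $M_N$ is at least $\tau^4$. Thus there is a space $\mathcal B$ with $\dim\mathcal B\ge r$ and

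$$\|yM_N\|\ge\tau^4\|y\|\qquad(y\in\mathcal B). \tag{14}$$

If $r\le0$, take $\mathcal B=\{0\}$.

By (13) and (14), $\mathcal A\cap\mathcal B=\{0\}$. Therefore

$$|N|\ge(a-2d+e-4t)+(q-e-d-4t)=a+q-3d-8t.\qquad\square$$

We can now prove the main result.

**Theorem 9.** *Let $H_0$ be any complex $m\times m$ upper Hessenberg matrix with $\|H_0\|\le1$, and let $0<\epsilon\le1$ and $l\ge1$. Run the algorithm of Section 2 in exact arithmetic, solving its eigenvalue problems of order at most $w$ exactly. For every choice of admissible tilts, and every way of making the other choices left open, the following hold.*

(a) *Each cycle deflates at least $w/4$ eigenvalues.*

(b) *The algorithm stops after at most $4m/l$ sweeps of $l$ shifts.*

(c) *It produces a unitary $Q$ and an upper triangular $T$ with $\|H_0-QTQ^*\|\le\epsilon$.*

**Proof.** Consider one cycle. Let $d_i$ be the number of eigenvalues deflated in round $i$, and put

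$$G_i=q-3d_i-8t\le q.$$

We regard a square as keeping its identity when it is dilated. Its *count* is the number of points of $\Theta$ that it currently contains.

Steps 3–5 of round $i$ change the count of every square on the stack by at least $G_i$. For $\Omega_0$, which contains all nodes, the change is exactly $q-d_i$. If the stack has other squares, the shifts are $q$ points of $\Theta$ in the top square and hence in every square of the stack. Lemma 8 then applies to each of them.

Give each square an *account*, which is $0$ when the square enters the stack. In round $i$, add $G_i$ to the account of the square that is on top in step 3. When a square is removed, add its account to that of its parent. The accounts on the stack then always sum to the total of the $G_i$ so far.

Whenever a square is on top, its account is the sum of the $G_i$ since it entered. A square of positive depth enters with count at least $q$, and $\Omega_0$ enters with count $0$. So the top square satisfies

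$$\text{account}\le\begin{cases}\text{count}-q&\text{at positive depth},\\ \text{count}&\text{at depth }0.\end{cases} \tag{15}$$

A square is removed only when its count is less than $q$. By (15) it passes on a negative amount. Hence an account can increase only in a round in which its square is on top in step 3. There are two cases.

If that square has depth less than $5\lambda$, its count after step 2 is less than $4q$. By (15), its account at the end of the round is less than $4q+G_i\le5q$.

If it has depth $5\lambda$, then at the end of the round its half side is at most

$$2\cdot2^{-5\lambda}(1+\delta)^{200\lambda}=2^{1-4\lambda}.$$

Since $\lambda\ge4$, each of its points is at distance less than $2^{-3\lambda}\le\tau^3$ from its centre $c$. On the other hand, (5) and (6) show that each retained node satisfies

$$|z_j-c|\ge\tau\|v_j\|^2\ge\tau^3.$$

The count is therefore $0$, and the account is negative by (15).

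It follows that the accounts at depths $0,\dots,5\lambda-1$ never exceed $5q$, and an account at depth $5\lambda$ is never positive. At the end of the cycle,

$$\sum_iG_i\le25\lambda q=\frac w8.$$

Since $8t\le q/8$, we also have

$$\sum_iG_i\ge\frac{7w}8-3\sum_id_i.$$

Thus $\sum_id_i\ge w/4$, which is (a).

Each cycle applies $w$ shifts, and by (a) there are at most $4m/w$ cycles. This proves (b).

Every operation is a unitary similarity except the removal of the blocks (7). Their norms sum to at most $3\tau m\le\epsilon$, which proves (c). □

**Corollary 10.** *Under the assumptions of Theorem 9, suppose $(l+\lambda)\lambda^2=O(m)$. Apart from $O(1+m/q)$ computations on matrices of order at most $w$, the algorithm uses $O(m^3)$ operations. If $H_0$ is Hermitian and only eigenvalues are wanted, the sweeps use $O(m^2)$ operations in total.*

**Proof.** There are at most $4m$ QR steps, each costing $O(m^2)$. There are at most $4m/q$ rounds, and applying the window transformations of one round to the whole matrix costs $O(mw^2)$. These total $O(m^2q\lambda^2)=O(m^3)$. Applying the last transformation costs $O(m^3)$. In the Hermitian case the active matrix stays Hermitian and Hessenberg, hence tridiagonal, so a step costs $O(m)$. □

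**Remark 11.** Randomness is used only to find a tilt, and admissibility is verified before the tilt is used. The bounds in Theorem 9 therefore hold on every run. The accuracy $\epsilon$ affects the size of the windows but not the bound on the number of sweeps. We have not analysed rounding errors.

## 4. A lower bound

The order $m/l$ cannot be improved, even by a strategy that knows the eigenvalues. Consider any procedure built from two operations on the active matrix:

- a QR step (1) with an arbitrary shift;
- a unitary similarity on at most the last $w$ active coordinates, after which a trailing block of order at most $w$ may be split off by discarding the entries to its left.

In this section $w$ is arbitrary.

**Theorem 12.** *Suppose that such a procedure reduces the cyclic permutation matrix $P$ of order $m$ to an active matrix of order at most $w$, and that the norms of the discarded blocks sum to at most $m^{-2}$. Then it uses at least $m/4-w/2-1$ shifts.*

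**Proof.** We may assume $w\le m/2$. Stop at the first moment when the number $D$ of deflated eigenvalues is at least $m/2-w$. Then $D\le m/2$. Let $\nu$ be the number of shifts used so far, let $Q$ be the accumulated unitary matrix, and put $K=D+w$.

All window transformations so far have acted on the last $K$ coordinates of the whole matrix, so they have not changed the space $Z_KQ^*$. A QR step changes this space by at most one dimension, since a unitary Hessenberg matrix $Q_i$ satisfies $Z_{K-1}\subset Z_KQ_i^*$. Hence $\dim(Z_KQ^*\cap Z_K)\ge K-\nu$. The subspace $\mathcal Y=Z_DQ^*$ of $Z_KQ^*$ therefore satisfies

$$\dim(\mathcal Y\cap Z_K)\ge D-\nu. \tag{16}$$

Let $\Pi$ be the orthogonal projector onto $\mathcal Y$. This space is invariant under right multiplication by a matrix within $m^{-2}$ of $P$, so $\|\Pi P(I-\Pi)\|\le m^{-2}$. The two off-diagonal blocks of a unitary matrix have equal norms. Thus $\|P^*\Pi P-\Pi\|\le m^{-2}$.

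Consecutive diagonal entries of $\Pi$ therefore differ by at most $m^{-2}$. Their sum is $D$, so each is at most $(D+1)/m$. By (16), the last $K$ of them sum to at least $D-\nu$. We conclude that

$$\nu\ge\frac{D(m-w-D)}m-1\ge\frac m4-\frac w2-1,$$

where the last inequality uses $m/2-w\le D\le m/2$. □

Suppose that $\epsilon\le m^{-2}$ and that the window bound (3) is at most $m/4$. Then Theorems 9 and 12 show that the best possible worst-case number of $l$-shift sweeps, among procedures of this kind, is $\Theta(m/l)$.

## References

[1] K. Aishima, T. Matsuo, K. Murota, M. Sugihara, A Wilkinson-like multishift QR algorithm for symmetric eigenvalue problems and its global convergence, J. Comput. Appl. Math. 236 (2012) 3556–3560.

[2] D. Armentano, C. Beltrán, P. Bürgisser, F. Cucker, M. Shub, A stable, polynomial-time algorithm for the eigenpair problem, J. Eur. Math. Soc. 20 (2018) 1375–1437.

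[3] Z. Bai, J. Demmel, On a block implementation of Hessenberg multishift QR iteration, Int. J. High Speed Comput. 1 (1989) 97–112.

[4] J. Banks, J. Garza-Vargas, N. Srivastava, Global convergence of Hessenberg shifted QR I: Exact arithmetic, arXiv:2111.07976.

[5] J. Banks, J. Garza-Vargas, N. Srivastava, Global convergence of Hessenberg shifted QR II: Numerical stability, arXiv:2205.06810.

[6] J. Banks, A. Kulkarni, S. Mukherjee, N. Srivastava, Gaussian regularization of the pseudospectrum and Davies' conjecture, arXiv:1906.11819.

[7] B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017) 1227–1248.

[8] K. Braman, R. Byers, R. Mathias, The multishift QR algorithm. Part I: Maintaining well-focused shifts and level 3 performance, SIAM J. Matrix Anal. Appl. 23 (2002) 929–947.

[9] K. Braman, R. Byers, R. Mathias, The multishift QR algorithm. Part II: Aggressive early deflation, SIAM J. Matrix Anal. Appl. 23 (2002) 948–973.

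[10] M.J. Colbrook, Schur decomposition with logarithmic precision in cubic time up to logarithmic factors, arXiv:2611.29923.

[11] T.J. Dekker, J.F. Traub, The shifted QR algorithm for Hermitian matrices, Linear Algebra Appl. 4 (1971) 137–154.

[12] M. Gu, S.C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, SIAM J. Sci. Comput. 17 (1996) 848–869.

[13] W. Hoffmann, B.N. Parlett, A new proof of global convergence for the tridiagonal QL algorithm, SIAM J. Numer. Anal. 15 (1978) 929–937.

[14] E.-X. Jiang, A note on the double-shift QL algorithm, Linear Algebra Appl. 171 (1992) 121–132.

[15] D. Kressner, The effect of aggressive early deflation on the convergence of the QR algorithm, SIAM J. Matrix Anal. Appl. 30 (2008) 805–821.

[16] V.Y. Pan, Z.Q. Chen, The complexity of the matrix eigenproblem, in: Proc. 31st ACM Symposium on Theory of Computing, 1999, pp. 507–516.

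[17] G.W. Stewart, A Krylov–Schur algorithm for large eigenproblems, SIAM J. Matrix Anal. Appl. 23 (2001) 601–614; Addendum, 24 (2002) 599–601.

[18] D.S. Watkins, The Matrix Eigenvalue Problem: GR and Krylov Subspace Methods, SIAM, Philadelphia, 2007.

[19] H. Weyl, Randbemerkungen zu Hauptproblemen der Mathematik, Math. Z. 20 (1924) 131–150. (The origin of the subdivision into quarters used in Section 2.)

[20] J.H. Wilkinson, Global convergence of tridiagonal QR algorithm with origin shifts, Linear Algebra Appl. 1 (1968) 409–420.
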